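# Subdividing a box until its semi-definite relaxations imply all Boolean quadric inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxations of a Quadratically Constrained Quadratic Program that are derived from the ranges of its $n$ variables. Lambert (2020) strengthens the "Shor plus RLT" relaxation with Triangle inequalities that follow the current ranges. We ask how many sub-boxes are needed for this relaxation to imply, all at once, the Boolean quadric inequalities in $k$ variables of the original box. We prove that the answer is $\big((\tfrac23+o(1))\ln^{3/2}k\big)^n$ as $k\to\infty$, for all $n\ge k$. An explicit grid attains this number without any Triangle inequality. The lower bound holds for arbitrary covers by boxes, even if each box receives all its valid quadratic inequalities in $k^{o(1)}$ variables. The proof also shows that the Grothendieck constant of the complete graph on $n$ vertices is $(1+o(1))\ln n$. Finally, consider a single instance, with a semi-definite program solved at each node. The Triangle inequalities divide the size of the smallest branch-and-bound tree by at most $2^n$, and all Boolean quadric inequalities together by at most $O(\ln n)^n$. An example attains $2^{n/3}$, and we leave this last gap open.

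## 1. Introduction

We are interested in the global solution of the problem

$$
(P)\qquad \min\{\,f_0(x)\;:\; f_r(x)\le b_r\ \ (r=1,\dots,m),\quad \ell_i\le x_i\le u_i\ \ (i=1,\dots,n)\,\},
$$

where the functions $f_r$ are quadratic and the variables are continuous. Exact methods replace each product $x_ix_j$ by a variable $Y_{ij}$ and relax the equality $Y=xx^T$. The envelopes of McCormick (1976), together with $Y\succeq xx^T$, give the "Shor plus RLT" relaxation (Anstreicher 2009). It can be tightened in two ways: by adding valid inequalities, or by subdividing the ranges.

The main source of valid inequalities is the Boolean quadric polytope of Padberg (1989), whose inequalities remain valid for continuous variables (Burer and Letchford 2009, Bonami et al. 2018). Lambert (2020) writes the Triangle inequalities for general ranges and updates them during a spatial branch-and-bound. She reports that the number of nodes is divided by 6.6. Later works give stronger inequalities in three variables (Anstreicher and Puges 2025), inequalities in more variables (Dey et al. 2026), and other ways of passing them to a solver (Lu et al. 2026).

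Subdivision is usually analysed through an error that tends to zero with the width of the pieces (Hasan and Karimi 2010, Beach et al. 2020). On a single box, the loss is known up to constant factors. For bilinear functions, the McCormick envelopes lose a factor $\Theta(\sqrt n)$ (Boland et al. 2017). For quadratic forms with zero diagonal, the loss of Shor's relaxation is the Grothendieck constant of the complete graph. It is at most $2\ln(2n)$ (Nemirovski et al. 1999; see also Megretski 2001, Charikar and Wirth 2004), and at least $c\ln n$ for some $c>0$ (Alon et al. 2006). These results do not say how fine a subdivision must be for the semi-definite relaxations of its pieces to imply the inequalities *exactly*. Nor do they say how much the Triangle inequalities help. We answer both questions, with the leading constant.

In Section 2, we define the relaxations and note that two pieces per variable imply the Triangle inequalities. In Section 3, we build points of small boxes that satisfy every inequality in few variables, but lie outside the Boolean quadric polytope of the unit box. In Section 4, we give a matching construction and obtain our main result, Theorem 1. The Boolean quadric inequalities in $k$ variables are worth $(\frac23+o(1))\ln^{3/2}k$ pieces per variable. Neither the Triangle inequalities nor any extension of them to $k^{o(1)}$ variables changes the constant $\frac23$. As a corollary, the Grothendieck constant above is $(1+o(1))\ln n$; we know of no earlier determination of its leading term. In Section 5, we bound the number of nodes that these inequalities can save on a single instance. Section 6 concludes.

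## 2. The inequalities derived from the ranges

For a pair $(x,Y)$ with $Y$ symmetric, we always write $C=Y-xx^T$. If $q$ is a quadratic function whose quadratic part has symmetric matrix $A$, its linearization is

$$q(x,Y)=q(x)+\langle A,C\rangle .$$

We call $q$ *bilinear* if $A$ has zero diagonal, and *valid* on a box $B=\prod_i[\ell_i,u_i]$ if $q\ge0$ on $B$. The McCormick inequalities of $B$ read, for all $i,j$,

$$
-\min\{(x_i-\ell_i)(x_j-\ell_j),\,(u_i-x_i)(u_j-x_j)\}\;\le\; C_{ij}\;\le\;(x_i-\ell_i)(u_j-x_j). \tag{1}
$$

They become stronger when $B$ shrinks, and they give $C_{ii}\le(u_i-\ell_i)^2/4$.

For $\ell\ge0$, the twelve General Triangle inequalities of Lambert (2020) on a triple of variables are the linearizations of

$$
(u_i-x_i)\,b_j\,b_l+x_i\,\bar b_j\,\bar b_l\;\ge\;0. \tag{2}
$$

Here $i$ is any index of the triple, $\{b_j,\bar b_j\}=\{x_j-\ell_j,\;u_j-x_j\}$, and likewise for $l$. The cubic terms cancel, so these functions are bilinear.

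We use four sets of pairs $(x,Y)$ with $x\in B$:

- $\mathcal S(B)$, "Shor plus RLT", is defined by $C\succeq0$ and (1).
- $\mathcal T(B)$, "Shor plus RLT plus Triangle", is defined by $C\succeq0$, (1) and (2).
- $\mathcal L_\kappa(B)$ is defined by $C\succeq0$ and $q(x,Y)\ge0$ for every valid quadratic $q$ in at most $\kappa$ variables, squares allowed.
- $\mathcal H_k(B)$ is defined by $q(x,Y)\ge0$ for every valid *bilinear* $q$ in at most $k$ variables. We call these the Boolean quadric inequalities in $k$ variables.

For $\kappa\ge3$ we have $\mathcal L_\kappa\subseteq\mathcal T\subseteq\mathcal S$. The points of $\mathcal L_3$ also satisfy the inequalities of Anstreicher and Puges (2025). The sets $\mathcal S$, $\mathcal L_\kappa$ and $\mathcal H_k$ commute with invertible affine changes of each variable, in particular with the reflection $x_i\mapsto1-x_i$.

A bilinear function attains its minimum on a box at a vertex. By separation, $(x,Y)\in\mathcal H_k([0,1]^k)$ if and only if some random vector $Z\in\{0,1\}^k$ satisfies

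$$
\mathbb E Z=x,\qquad \operatorname{Cov}(Z_i,Z_j)=C_{ij}\quad(i\ne j). \tag{3}
$$

**Definition.** For a relaxation $\mathcal R$, let $N_{\mathcal R}(n,k)$ be the least number of boxes $B\subseteq[0,1]^n$ that cover $[0,1]^n$ and all satisfy $\mathcal R(B)\subseteq\mathcal H_k([0,1]^n)$.

The boxes may overlap, and need not form a grid or the leaves of a tree.

**Proposition 1.** *For $n\ge3$, we have $2^{n-2}\le N_{\mathcal S}(n,3)\le2^n$. The upper bound is obtained by bisecting every range, and uses only the inequalities (1).*

*Proof.* Let $\Delta(x)=1-x_1-x_2-x_3+x_1x_2+x_1x_3+x_2x_3$.

(i) The set $\mathcal H_3([0,1]^3)$ is described by the off-diagonal McCormick inequalities, by $\Delta\ge0$, and by the reflections of $\Delta\ge0$ (Padberg 1989). The bisection is invariant under reflections, so it suffices to treat $\Delta$. In any cell, two of the three variables lie in the same half. Since $\Delta$ is symmetric and $\Delta(\mathbf 1-x)=\Delta(x)$, we may assume $x_2,x_3\le\frac12$. Then

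$$\Delta=(1-x_1)(\tfrac12-x_2)+(1-x_1)(\tfrac12-x_3)+x_2x_3$$

is a sum of McCormick products of a box that contains the cell.

(ii) The point

$$x_i=\tfrac12,\qquad Y_{ii}=\tfrac12,\qquad Y_{ij}=\tfrac18\quad(i\neq j) \tag{4}$$

lies in $\mathcal S([0,1]^3)$ and gives $\Delta(x,Y)=-\frac18$. A box of the cover therefore has at most two ranges equal to $[0,1]$, and contains at most four vertices of the cube. ∎

**Remark.** Squares must be excluded from $\mathcal H_k$ for $N_{\mathcal S}$ to be finite in general. The Horn matrix $H$ is copositive of order 5, and $\langle H,X\rangle<0$ for some entrywise nonnegative $X\succ0$ (Hall and Newman 1963). Scale $X$ so that $X\succeq\mathbf 1\mathbf 1^T$. Any finite cover of $[0,1]^5$ contains a box $[0,u]$ with $u>0$, and $(\varepsilon\mathbf 1,\varepsilon^2X)\in\mathcal S([0,u])$ for small $\varepsilon>0$. This point violates the linearization of $x^THx\ge0$.

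## 3. Building points that inequalities in few variables do not cut

In this section we fix $\delta\in(0,\frac1{10})$ and an integer function $\kappa=k^{o(1)}$ with $\kappa\ge3$. For $\mu\in[k^{\delta-1},\frac12]$, we set

$$
\Lambda=\ln(k\mu),\qquad d=\lceil\kappa^4\ln^3k\rceil,\qquad M=\Big\lfloor\frac{\sqrt{k\mu}}{\ln k}\Big\rfloor,\qquad \tau=\sqrt{\frac{(1-\delta)\Lambda}{d}} .
$$

All estimates are uniform in $\mu$. The idea of spreading vectors over a sphere, so as to force any rounding to be almost linear, comes from the lower bound of Alon et al. (2006). Here we need its sharp dependence on $\mu$, and vectors that are almost orthogonal.

**Proposition 2.** *For $k$ large, there are unit vectors $v_1,\dots,v_M\in\mathbb R^d$ such that:*

*(i) $|\langle v_s,v_{s'}\rangle|\le\kappa^{-2}$ for all $s\ne s'$;*

*(ii) $\max_s\langle v_s,g\rangle\ge\tau\|g\|$ for all $g\in\mathbb R^d$.*

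*Proof.* We draw the vectors independently and uniformly on the sphere, and show that each property fails with probability $o(1)$.

(i) By the standard bound on spherical caps, a given pair fails with probability at most $2e^{-d/(2\kappa^4)}\le2e^{-(\ln^3k)/2}$. There are fewer than $k$ pairs.

(ii) For a unit vector $g$, the variable $\langle v_s,g\rangle$ has density $c_d(1-t^2)^{(d-3)/2}$ on $[-1,1]$, with $c_d\ge\frac12$. Hence

$$
\mathbb P\big(\langle v_s,g\rangle\ge\tau+\tfrac1d\big)\;\ge\;\frac1{2d}\Big(1-\big(\tau+\tfrac2d\big)^2\Big)^{d/2}=(k\mu)^{-(1-\delta)/2}\,k^{-o(1)},
$$

because $d=k^{o(1)}$ and $d\tau^4\to0$. The product of this probability with $M$ is at least $k^{\delta^2/2-o(1)}$.

Take a $\frac1d$-net of the sphere with at most $(3d)^d$ points. The probability that some point $g$ of the net has $\langle v_s,g\rangle<\tau+\frac1d$ for all $s$ is at most $(3d)^d\exp(-k^{\delta^2/2-o(1)})=o(1)$. Otherwise (ii) holds. ∎

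**Proposition 3.** *Let $h=(1+\delta)\mu/\sqrt{\Lambda}$. For $k$ large, some point of $\mathcal L_\kappa([\mu-h,\mu+h]^k)$ with $x=\mu\mathbf 1$ lies outside $\mathcal H_k([0,1]^k)$.*

*Proof.* We form $M$ groups of $b=\lfloor k/M\rfloor$ variables, and denote by $s(i)$ the group of $i$. We set $x=\mu\mathbf 1$ and $C_{ij}=h^2\langle v_{s(i)},v_{s(j)}\rangle$. The rows of $C$ for the remaining variables are zero. Clearly $C\succeq0$.

⋄ *The point lies in $\mathcal L_\kappa$.* Any $\kappa$ variables meet at most $\kappa$ groups. Give these groups random signs $\sigma_s$, with density

$$1+\sum_{s<s'}\langle v_s,v_{s'}\rangle\sigma_s\sigma_{s'}$$

with respect to the uniform law. This density is nonnegative by Proposition 2(i). The variables $\mu+h\sigma_{s(i)}$ lie in $[\mu-h,\mu+h]$ and have the prescribed first and second moments, squares included. Every valid inequality in these variables is therefore satisfied.

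⋄ *The point lies outside $\mathcal H_k$.* Suppose that a binary vector $Z$ satisfies (3). Let $U_s$ be the average of $Z_i-\mu$ over group $s$, and let $V$ be the matrix with rows $v_s^T$. Since $h\le\mu$ for $k$ large,

$$
\mathbb E\,UU^T=h^2VV^T+\eta\,\mathrm{Id},\qquad \eta=\frac{\mu(1-\mu)-h^2}{b}\in\Big[0,\frac\mu b\Big].
$$

By Proposition 2(ii), $V$ has rank $d$. Put $g=(V^TV)^{-1}V^TU$ and $\omega=U-Vg$. Then $\mathbb E\,gg^T\succeq h^2\,\mathrm{Id}$, and $\mathbb E\,\omega\omega^T$ is $\eta$ times an orthogonal projection. Thus

$$
\mathbb E\|g\|^2\ge h^2d,\qquad \mathbb E\|\omega\|^2\le M\eta\le\frac{2M^2\mu}{k}\le\frac{2\mu^2}{\ln^2k}.
$$

For each outcome, Proposition 2(ii) gives an index $s$ with $\langle v_s,g\rangle\le-\tau\|g\|$. Since $U_s\ge-\mu$, we get $\tau\|g\|\le\mu+\|\omega\|$. Taking $L^2$ norms and dividing by $\mu$ yields

$$(1+\delta)\sqrt{1-\delta}\;\le\;1+\frac{\sqrt2}{\ln k}.$$

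The left-hand side is a constant larger than 1, so this fails for $k$ large. ∎

## 4. Computing an asymptotically optimal subdivision

We now show that the width found in Proposition 3 is the right one. We first remove the variables whose range touches the boundary. This is the only step that needs the off-diagonal McCormick inequalities.

**Proposition 4.** *Let $0<a\le\frac1{4k}$. Let $B\subseteq[0,\frac12]^k$ be a box whose indices are split into two sets $I$ and $J$. Assume that the range is $[0,a]$ for $i\in I$, and that $u_j-\ell_j\le\ell_j/2$ for $j\in J$. For every $(x,Y)\in\mathcal S(B)$, there are $p_0\in[1-2ka,1]$ and $0\preceq C'\preceq C_{JJ}$ such that*

$$q(x,Y)\;\ge\;p_0\,q(0,x_J)+\langle A_{JJ},C'\rangle$$

*for every bilinear $q$ valid on $[0,1]^k$. Here $(0,x_J)$ is the point $x$ with its coordinates in $I$ set to zero.*

*Proof.* For $i,i'\in I$ and $j\in J$, the inequalities (1) give

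$$0\le Y_{ii'}\le ax_i,\qquad C_{ii}\le ax_i,\qquad |C_{ij}|\le x_i(u_j-\ell_j).$$

If $x_i=0$, row $i$ of $C$ vanishes, and we keep this coordinate at zero. For the other $i\in I$, we set

$$p_i=x_i-\sum_{i'\in I\setminus\{i\}}Y_{ii'}\;\ge\;\frac{x_i}2,\qquad d^i=\frac{C_{Ji}}{p_i}.$$

Then $|d^i_j|\le2(u_j-\ell_j)\le x_j$, so $x_J\pm d^i\in[0,1]^J$. Let $Z$ take the following values:

- $(e_i+e_{i'},\,x_J)$ with probability $Y_{ii'}$, for $i<i'$ in $I$;
- $(e_i,\,x_J+d^i)$ and $(0,\,x_J-d^i)$, each with probability $p_i$, for $i\in I$;
- $(0,x_J)$ with the remaining probability $p_0\ge1-2\sum_{i\in I}x_i\ge1-2ka$.

We have $\mathbb EZ=x$. The off-diagonal covariances of $Z$ agree with $C$, except on the block $J\times J$, where the covariance matrix is

$$K=2\sum_{i}\frac{C_{Ji}C_{Ji}^T}{p_i}.$$

Since $C\succeq0$, we have $C_{Ji}C_{Ji}^T\preceq C_{ii}C_{JJ}$. Hence $K\preceq4ka\,C_{JJ}\preceq C_{JJ}$. With $C'=C_{JJ}-K$, we obtain $q(x,Y)=\mathbb E\,q(Z)+\langle A_{JJ},C'\rangle$. We conclude because $q(Z)\ge0$. ∎

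For the other variables, we fix $\delta\in(0,\frac1{10})$ and write $\lambda(t)=\ln(k^{1+\delta}t)$.

The classical argument looks for a random perturbation of $x$ with no large coordinate, and pays $2\ln k$ for a union bound. We instead allow many large coordinates and clip them. The covariance created by the clipping is then cancelled by noise, which costs nothing because bilinear functions ignore variances. The first step below uses the random signs of Nemirovski et al. (1999), and clipping appears in Charikar and Wirth (2004).

**Proposition 5.** *Let $k$ be large in terms of $\delta$, and let $r\le k$. Let $x\in[k^{-1-\delta/2},\frac12]^r$, and let $C\succeq0$ satisfy*

$$C_{jj}\le(1-7\delta)\,\frac{x_j^2}{\lambda(x_j)}\qquad(j=1,\dots,r).$$

*Then $q(x)+\langle A,C\rangle\ge0$ for every bilinear $q$ valid on $[0,1]^r$.*

*Proof.* We set

$$X=\operatorname{diag}(x),\qquad \Sigma=\frac{X^{-1}CX^{-1}}{1-7\delta},\qquad \lambda_j=\lambda(x_j),\qquad \pi_j=e^{-\lambda_j/2}.$$

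Then

$$
\Sigma_{jj}\le\frac1{\lambda_j},\qquad \lambda_j\ge\frac\delta2\ln k,\qquad \pi_j\le k^{-\delta/4},\qquad k\,x_j\pi_j^2=k^{-\delta}. \tag{5}
$$

⋄ *Step 1: a vector with a controlled set of large coordinates.* We claim that there is a symmetric random vector $z$ on the sphere $\|z\|^2=r$ with $\mathbb E\,zz^T=\mathrm{Id}$ such that, with $y=\Sigma^{1/2}z$,

$$\mathbb P\big(|w^Tz|>s\|w\|\big)\le4e^{-s^2/2}\quad\text{for all }w\text{ and all }s\ge0, \tag{6}$$

$$\sum_{j:\,|y_j|>1}\pi_j^{-1}\le4k\quad\text{almost surely}. \tag{7}$$

The events in (6) are open, and (7) defines a closed set. So the symmetric laws on the sphere that satisfy (6) and (7) form a convex, weakly compact set. Their second-moment matrices form a compact convex set. By separation, it suffices to find, for each symmetric matrix $\Theta$, one such law with $\mathbb E\,z^T\Theta z=\operatorname{tr}\Theta$.

Let $z$ have independent uniform signs as coordinates in an orthonormal eigenbasis of $\Theta$. Then $z^T\Theta z=\operatorname{tr}\Theta$ for every outcome. Hoeffding's inequality gives (6) with 2 in place of 4, and so $\mathbb P(|y_j|>1)\le2\pi_j$. By Markov's inequality, the symmetric event in (7) has probability at least $\frac12$. Conditioning on this event gives the required law.

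⋄ *Step 2: clipping.* Let $\tilde y_j$ be the projection of $y_j$ onto $[-1,1]$, and let $\omega=y-\tilde y$. By (5) and (6), $\mathbb P(|\omega_j|>s)\le4\pi_je^{-\lambda_js}$. Hence, for $k$ large,

$$\mathbb E\,\omega_j^2\le8\pi_j/\lambda_j^2\le\pi_j.$$

For any $w$, the Cauchy–Schwarz inequality and (7) give

$$\Big(\sum_jw_j\sqrt{x_j}\,\omega_j\Big)^2\le4k\sum_jw_j^2\,x_j\pi_j\,\omega_j^2.$$

By (5), the expectation of the right-hand side is at most $4k^{-\delta}\|w\|^2$.

Put $\Gamma=\mathbb E\,\omega z^T$. The vector $\omega-\Gamma z$ is uncorrelated with $z$, and its second-moment matrix is $G=\mathbb E\,\omega\omega^T-\Gamma\Gamma^T\succeq0$. Therefore

$$
G_{jj}\le\pi_j,\qquad (\Gamma\Gamma^T)_{jj}\le\pi_j,\qquad X^{1/2}GX^{1/2}\preceq4k^{-\delta}\,\mathrm{Id}. \tag{8}
$$

The vector

$$W=\tilde y+\Gamma z=y-(\omega-\Gamma z)$$

has mean zero by symmetry, and covariance $\Sigma+G$. We set $\varepsilon=\delta^{-2}k^{-\delta/4}$. Applying (6) to the rows of $\Gamma$, we get

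$$\mathbb P(|W_j|>1+\delta)\le4e^{-1/(2\varepsilon)}. \tag{9}$$

⋄ *Step 3: cancelling $G$.* Let $\xi_1,\dots,\xi_r$ be independent Bernoulli variables with means $x_j$, independent of $z$. Let $D=\operatorname{diag}(x_j(1-x_j))$, $\theta=1-3\delta$, and

$$R=(\theta/\delta)^2\,D^{-1/2}XGXD^{-1/2}.$$

Since $x_j\le2D_{jj}$, (8) gives $0\preceq R\preceq\mathrm{Id}$ for $k$ large, and $R_{jj}\le\varepsilon x_j^2/D_{jj}$. We define

$$Z=x+\theta XW+\delta\,D^{1/2}(\mathrm{Id}-R)^{1/2}D^{-1/2}(\xi-x).$$

This vector has mean $x$ and covariance

$$\theta^2X(\Sigma+G)X+\delta^2D^{1/2}(\mathrm{Id}-R)D^{1/2}=\theta^2X\Sigma X+\delta^2D.$$

Since $A$ has zero diagonal,

$$\mathbb E\,q(Z)=q(x)+\theta^2\langle A,X\Sigma X\rangle. \tag{10}$$

⋄ *Step 4: $Z$ rarely leaves the cube.* Let $T=\mathrm{Id}-(\mathrm{Id}-R)^{1/2}$, so that $0\preceq T^2\preceq T\preceq R$. With $H=X^{-1}D^{1/2}TD^{-1/2}(\xi-x)$, we have

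$$Z=(1-\delta)x+\delta\xi+X(\theta W-\delta H).$$

Write $H_i=\sum_jc_{ij}(\xi_j-x_j)$. From $|T_{ij}|\le\sqrt{R_{ii}R_{jj}}$ we get $|c_{ij}|\le\varepsilon x_j/D_{jj}\le2\varepsilon$. Moreover,

$$\operatorname{Var}H_i=D_{ii}(T^2)_{ii}/x_i^2\le\varepsilon.$$

Bernstein's inequality gives

$$\mathbb P(|H_i|>1)\le2e^{-3/(10\varepsilon)}. \tag{11}$$

The number $(1-\delta)x_j+\delta\xi_j$ is at distance at least $(1-\delta)x_j$ from both 0 and 1. Also, $\theta(1+\delta)+\delta\le1-\delta$. By (9) and (11), $Z$ therefore lies in $[0,1]^r$ except with probability at most $6k\,e^{-3/(10\varepsilon)}$. This tends to zero faster than any power of $1/k$.

⋄ *Step 5: conclusion.* The bilinear function $w\mapsto q(x+Xw)$ is nonnegative on $\{-1,1\}^r$, and its average there is $q(x)$. Each of its coefficients is the average of the function times a product of signs, so it is at most $q(x)$ in absolute value.

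For every outcome, each coordinate of $X^{-1}(Z-x)$ is at most $k^2+1+\sqrt k+2k\varepsilon$ in absolute value. Hence $|q(Z)|\le k^{O(1)}q(x)$. Since $q\ge0$ on the cube, Step 4 gives $\mathbb E\,q(Z)\ge-\delta q(x)$ for $k$ large. By (10),

$$\langle A,C\rangle\;\ge\;-\frac{(1-7\delta)(1+\delta)}{(1-3\delta)^2}\,q(x)\;\ge\;-q(x).\qquad∎$$

We can now state our main result.

**Theorem 1.** *Let $3\le\kappa=k^{o(1)}$. Let $\mathcal R$ be any relaxation such that $\mathcal L_\kappa(B)\subseteq\mathcal R(B)\subseteq\mathcal S(B)$ for all boxes $B\subseteq[0,1]^n$, for instance the "Shor plus RLT plus Triangle" relaxation. As $k\to\infty$, uniformly in $n\ge k$,*

$$N_{\mathcal R}(n,k)=\Big(\big(\tfrac23+o(1)\big)\ln^{3/2}k\Big)^{n}.$$

*The upper bound is attained by a grid whose breakpoints depend only on $k$.*

*Proof.* We fix $\delta\in(0,\frac1{10})$, prove both bounds up to a factor $(1+O(\delta))^n$, and then let $\delta$ tend to zero.

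⋄ *Upper bound.* Let $a=k^{-1-\delta/2}$. We cut $[a,\frac12]$ into the least number of pieces across each of which $\lambda^{3/2}$ increases by at most $3(1-5\delta)$. We add the piece $[0,a]$ and all mirror images. The number of pieces is at most

$$4+\frac{2\big((1+\delta)\ln k\big)^{3/2}}{3(1-5\delta)}=\big(\tfrac23+O(\delta)\big)\ln^{3/2}k.$$

For a piece $[\ell,u]\subseteq[a,\frac12]$, the mean value theorem gives $\ln(u/\ell)\le2(1-5\delta)/\sqrt{\lambda(\ell)}$, which tends to zero uniformly. Thus

$$\frac{u-\ell}2\le(1-5\delta+o(1))\,\frac{t}{\sqrt{\lambda(t)}}\qquad\text{for all }t\in[\ell,u]. \tag{12}$$

Take a cell $B$ of the grid, a point of $\mathcal S(B)$, and a bilinear $q$ in $k$ variables that is valid on the unit box. We restrict the point to these variables, and reflect them into $[0,\frac12]$. For $k$ large, Proposition 4 applies, with $p_0=1-o(1)$.

We have $C'_{jj}\le(u_j-\ell_j)^2/4$ and $(1-5\delta)^2<1-7\delta$. By (12), the matrix $C'/p_0$ therefore satisfies the hypothesis of Proposition 5 at the point $x_J$. Applying that proposition to $q(0,\cdot)$ gives $q(x,Y)\ge0$.

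⋄ *Lower bound.* Let $k'=\lfloor k/\ln^2k\rfloor$ and $\Lambda(t)=\ln(k't)$. Starting from $(k')^{\delta-1}$, we place as many points as possible in $[(k')^{\delta-1},\frac12]$, so that $\Lambda^{3/2}$ increases by $3(1+2\delta)$ from each point to the next. By the mean value theorem, two consecutive points $\ell<u$ with midpoint $\mu$ satisfy

$$\frac{u-\ell}2=(1+2\delta+o(1))\,\frac{\mu}{\sqrt{\Lambda(\mu)}}.$$

So $[\ell,u]$ contains the interval of Proposition 3, applied with $k'$ in place of $k$.

We delete the last point and add the mirror images of the others. This gives a set $\Pi$ of $p$ points, where

$$\big(\tfrac23-O(\delta)\big)\ln^{3/2}k\;\le\; p\;\le\;\ln^{3/2}k.$$

Call a *gap* the closed interval between two consecutive points of $\Pi$. Every gap contains an interval of Proposition 3 or its mirror image.

Let $B$ be a box of the cover, and suppose that $k'$ of its ranges contain the same gap. We take the point of Proposition 3 on these variables, and fix the other variables in their ranges with zero rows in $C$. This gives a point of $\mathcal L_\kappa(B)$ outside $\mathcal H_k([0,1]^n)$, a contradiction.

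Hence, if the $i$-th range of $B$ contains $c_i$ gaps, then $\sum_ic_i\le k'p\le n/\sqrt{\ln k}$. The box $B$ contains at most

$$\prod_i(1+c_i)\le2^{n/\sqrt{\ln k}}$$

points of $\Pi^n$. The cover thus has at least $\big((1-o(1))\,p\big)^n$ boxes. ∎

At the centre of the box, Propositions 3 and 5 also determine the worst-case loss without subdivision.

**Corollary 1.** *Let $c=\frac12\mathbf 1$, and let $\mathcal R$ be as in Theorem 1 with $k=n$. For a symmetric $A\ne0$ with zero diagonal, let $v^*<0$ be the minimum of $f(x)=(x-c)^TA(x-c)$ on $[0,1]^n$. Let $v_{\mathcal R}$ be the minimum of $f(x,Y)$ on $\mathcal R([0,1]^n)$. Then*

$$\sup_A\;\frac{v_{\mathcal R}}{v^*}=(1+o(1))\ln n .$$

*The same holds for the relaxation defined only by $C\succeq0$ and $Y_{ii}\le x_i$. For that relaxation, the supremum is the Grothendieck constant of the complete graph.*

*Proof.* (i) Suppose that $C\succeq0$ and $Y_{ii}\le x_i$. The matrix $G=C+(x-c)(x-c)^T$ satisfies $G\succeq0$, $G_{ii}\le\frac14$ and $f(x,Y)=\langle A,G\rangle$. We apply Proposition 5 at the point $c$, to the function $f-v^*$ and the matrix $\frac{1-7\delta}{(1+\delta)\ln n}G$. This bounds the ratio by $\frac{1+\delta}{1-7\delta}\ln n$.

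(ii) Proposition 3 with $\mu=\frac12$ gives a matrix $C$ and a valid bilinear $q$ such that $q(c)+\langle A,C\rangle<0$. Define $f$ from this matrix $A$. Averaging $q(x)$ and $q(\mathbf 1-x)$ shows that $v^*\ge-q(c)$. Rescaling $[\frac12-h,\frac12+h]$ to $[0,1]$ gives a point of $\mathcal L_\kappa([0,1]^n)$ of value $\langle A,C\rangle/(4h^2)<v^*/(4h^2)$. The ratio thus exceeds $\ln(n/2)/(1+\delta)^2$. ∎

## 5. Using subdivisions to bound the gain within a branch-and-bound

The covers of Theorem 1 imply all the inequalities at once, so they serve every objective function and every set of constraints. A subdivision built for one given inequality can be smaller. We combine a dyadic covering of the cube, as in Eisenbrand et al. (2011), with a logarithmic barrier, in the spirit of interior-point methods for non-convex quadratic programs (Ye 1992).

By a *tree* we mean a binary tree of boxes, in which each internal node is split by cutting one range in two.

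**Proposition 6.** *Let $q$ be bilinear and valid on $[0,1]^n$. There is a tree with root $[0,1]^n$ and at most $(6e\lceil\log_24n\rceil)^n$ leaves such that $q(x,Y)\ge0$ on $\mathcal S(B)$ for every leaf $B$.*

*Proof.* Let $a=2^{-\lceil\log_24n\rceil}$. We first cut every range at $a,2a,4a,\dots,\frac12$ and at the mirror images, which gives $2\lceil\log_24n\rceil$ pieces. Consider a cell $B_0$, reflected into $[0,\frac12]^n$. Let $J$ be the set of its $r$ indices whose range has the form $[\ell_j,2\ell_j]$. If $r=0$, Proposition 4 already gives the result on $B_0$.

Otherwise, let $t\ge0$ be the minimum of $q$ on $B_0$, attained at $x^0$. Put $L=\operatorname{diag}(\ell_J)$ and $\hat A=LA_{JJ}L$. For $y\in[-1,1]^J$, both points $x^0\pm(0,Ly)$ lie in the cube. Averaging $q$ over them gives $y^T\hat Ay\ge-t$.

We claim that there are numbers $\rho_j\ge1$ such that

$$\prod_{j\in J}\rho_j\le e^r,\qquad \hat A+\frac{2t}r\operatorname{diag}(\rho_j^2)\succeq0. \tag{13}$$

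If $t=0$, we take $\rho_j=1$. If $t>0$, let $y$ be a global minimizer of

$$y^T\hat Ay-\frac tr\sum_j\ln(1-y_j^2)$$

on $(-1,1)^J$, and set $\rho_j=1/(1-y_j^2)$. Comparing with $y=0$ gives $\sum_j\ln\rho_j\le r$. The Hessian at the minimizer is $2\hat A+\frac{2t}r\operatorname{diag}\big((1+y_j^2)\rho_j^2\big)$. It is positive semi-definite, which proves (13).

We now cut each range $j\in J$ into $\lceil2\rho_j\rceil\le3\rho_j$ equal pieces. This creates at most $(3e)^n$ boxes. On each of them, Proposition 4 applies with $p_0\ge\frac12$ and $C'_{jj}\le\ell_j^2/(16\rho_j^2)$. Since $(0,x_J)\in B_0$, (13) gives

$$q(x,Y)\;\ge\;\frac t2-\frac{2t}r\sum_{j\in J}\frac{\rho_j^2\,C'_{jj}}{\ell_j^2}\;\ge\;\frac t2-\frac t8\;\ge\;0.\qquad∎$$

We return to $(P)$, where we assume $\ell<u$. We consider a branch-and-bound that solves a semi-definite program at each node, as in Locatelli et al. (2022). Fix a threshold $\beta$, for instance the best known value minus a tolerance. A node $B$ is *closed* for $\mathcal R$ if no point of $\mathcal R(B)$ satisfies both the linearized constraints and $f_0(x,Y)\le\beta$.

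**Theorem 2.** *Consider any problem $(P)$, any $\beta$, and a tree with $N$ leaves, all closed for $\mathcal S\cap\mathcal H_k$. It can be refined into a tree whose leaves are all closed for $\mathcal S$ alone, and whose number of leaves is at most:*

*(i) $2^nN$ if $k=3$;*

*(ii) $\big((\frac23+o(1))\ln^{3/2}k\big)^nN$ as $k\to\infty$;*

*(iii) $(6e\lceil\log_24n\rceil)^nN$ for every $k\le n$.*

*Proof.* We rescale a leaf $B$ to the unit box. For (i) and (ii), we subdivide it by the grid of Proposition 1 or of Theorem 1. Every cell $B'$ satisfies $\mathcal S(B')\subseteq\mathcal S(B)\cap\mathcal H_k(B)$, and is thus closed.

For (iii), let $K$ be the set of points of $\mathcal S(B)$ that satisfy the linearized constraints and $f_0(x,Y)\le\beta$. It is compact, convex, and disjoint from $\mathcal H_n(B)$. If $K$ is empty, $B$ is already closed. Otherwise, we project out the diagonal of $Y$ and separate strictly. This gives a valid bilinear $q$ with $q(x,Y)<0$ on $K$. We attach to $B$ the tree of Proposition 6. For each new leaf $B'$, the set $\mathcal S(B')$ lies in $\mathcal S(B)$ and avoids $K$, so $B'$ is closed. ∎

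Statement (i) uses only the McCormick inequalities. It therefore also holds for the algorithm of Lambert (2020), which keeps fixed convexifying matrices, provided both trees use the same matrices. An exponential gain does occur.

**Proposition 7.** *Let $n$ be a multiple of 3 and let $\beta\in[-\frac18,0)$. Minimize on $[0,1]^n$ the sum of $n/3$ copies of $\Delta$ on disjoint triples. The root is closed for $\mathcal T$, while any tree whose leaves are closed for $\mathcal S$ has at least $2^{n/3}$ leaves.*

*Proof.* On the unit box, $\Delta\ge0$ is one of the inequalities (2), so the root is closed for $\mathcal T$.

The function $\Delta$ vanishes at six vertices of $[0,1]^3$, and each facet contains three of them. There are thus $6^{n/3}$ optimal vertices. A leaf that contains more than $3^{n/3}$ of them has full ranges on some triple. We take the point (4) on this triple, and an optimal vertex of the leaf on the others. This gives the value $-\frac18$, so the leaf is not closed. ∎

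## 6. Conclusion

We measured the Boolean quadric inequalities in $k$ variables by the subdivision that replaces them. For the "Shor plus RLT" relaxation, the cost is $(\frac23+o(1))\ln^{3/2}k$ pieces per variable, and no cover by boxes improves on the grid to first order. The cost is unchanged when every box receives its General Triangle inequalities, or all its valid inequalities in $k^{o(1)}$ variables.

Two limits should be kept in mind. First, the results are asymptotic, and do not predict running times on small instances. Second, the lower bound of Theorem 1 concerns covers that imply all the inequalities at once. For a single instance, we only place the largest possible gain between $2^{n/3}$ and $2^n$ for the Triangle inequalities, and between $2^{n/3}$ and $O(\ln n)^n$ for all Boolean quadric inequalities. We have not settled whether the last bound can be lowered to $2^{O(n)}$.
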